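# Time-Consistent Learning under Nested CVaR Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a learner whose entire run, including the transitions from which it learns, must meet a nested CVaR budget. Earlier guarantees apply CVaR within each episode and take an expectation across episodes. At tail mass $\alpha$ and episode length $H$, that criterion forces risk debt of order $\alpha^{-(H-1)}$. We show that this factor disappears when the risk recursion covers the whole interaction, although posterior sampling can then incur linear debt.

For an unknown finite Markov decision process with feasibility margin $\Delta$ and a known span bound, with or without resets, we give a deterministic polynomial-time learner. Its debt is $\widetilde O(1/\Delta)$ uniformly in time, and its constraint holds exactly after a polynomial burn-in. Its reward regret over $T$ steps is $\widetilde O(\sqrt T/\Delta+1/\Delta^2)$ against all feasible history-dependent policies. The omitted factors are polynomial in the model size and span bound and contain no $\alpha$. The learner uses no prior, planning oracle or safe policy, and knows none of $\alpha$, $\Delta$ and $T$. Lower bounds match the leading dependence on $T$ and $\Delta$. Finally, among convex risk measures, a deterministic learner with sublinear debt exists exactly for the coherent ones.

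## 1 Introduction

The question of this paper is whether a learning algorithm can itself satisfy a nested CVaR constraint. A learner is a history-dependent policy, so the risk recursion assigns a value to its entire cost stream. We call this value its *lifetime risk*. The difficulty is that the recursion reweights the data along with the costs. It evaluates the learner on histories whose empirical frequencies stay wrong forever, and it can give zero weight to rare exploratory actions.

Our starting point is [1], which extends safe posterior sampling [12] to nested CVaR using a correct prior and two exact oracles. It bounds the expected sum of the episode-wise risk excesses and proves that debt of order $\alpha^{-(H-1)}$ is necessary. That criterion charges each episode under a tail-distorted law while feeding the learner nominal data. Under lifetime risk, one law generates both costs and data, so a distortion that raises costs also supplies evidence. We turn this observation into polynomial guarantees.

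We prove the following results.

- The algorithm of [1] can have linear lifetime debt, even with a correct two-point prior.
- A deterministic, anytime, polynomial-time learner has bounded lifetime debt and near-$\sqrt T$ reward regret. The same learner meets every strictly feasible CVaR constraint at the given budget. A variant does so for every coherent risk measure.
- Lifetime CVaR can be minimized with near-$\sqrt T$ excess and no dependence on $\alpha$.
- Coherence is necessary. For every other convex risk measure, including entropic risk, deterministic learners incur linear debt on some strictly feasible model.

**Relation to prior work.** Nested risk and its long-run average are classical [15, 17]. Regret analyses for recursive risk evaluate each episode's policy separately [1, 7, 16, 23]. Steady-state CVaR [20] and sample complexity for robust constrained MDPs [9] concern different guarantees.

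By duality, our learner faces an opponent whose moves are unobserved. For episodic games of this kind, Tian et al. [19] obtain $K^{2/3}$ regret in $K$ episodes. Appel and Kosoy [2] obtain a square-root rate without computational efficiency. Both allow more general opponents, but they rely on randomization that the opponent cannot distort. For CVaR we obtain the square-root rate efficiently, deterministically and without resets.

Several ingredients have precedents. The risk bank comes from [1]; we fund it with realized costs, as in conservative bandits [22] and known-model beyond-worst-case synthesis [5]. Our calibrators use cumulative-sum tests [14] and adapt Winnow [13] and delayed Q-learning [18]. The coherence lower bound is related to change-of-measure arguments for regret tails [8]. We know of no earlier lifetime guarantee or learnability characterization of the kind proved here.

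## 2 Problem formulation and performance criteria

There are $S$ states, $A$ actions, known rewards and costs $r,c\in[0,1]$, a per-step budget $\tau\in(0,1]$, and an unknown kernel $p$. The learner follows one trajectory $s_1,a_1,s_2,\dots$. Write $c_t=c(s_t,a_t)$ and $r_t=r(s_t,a_t)$.

A *risk measure* $\sigma$ is a functional of the law of a finitely valued random variable. We require monotonicity, $\sigma(0)=0$, $\sigma(Y+b)=\sigma(Y)+b$ for constants $b$, and $\sigma(Y)\ge\mathbb EY$. It is *convex* if it is convex in $Y$ on every finite probability space, and *coherent* if it is also positively homogeneous. The main example is

$$\mathrm{CVaR}_\alpha(Y)=\min_z\{z+\alpha^{-1}\mathbb E(Y-z)_+\},\qquad \alpha\in(0,1].$$

Fix a learner and a function $Z$ of $(s_1,a_1,\dots,s_{T+1})$. Define

$$Z_{T+1}=Z,\qquad Z_t=\sigma(Z_{t+1}\mid s_1,a_1,\dots,s_t),\qquad \rho_T(Z)=Z_1. \tag{2.1}$$

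This is the recursion of [1], with action randomization inside $\sigma$, applied to the whole run.

Call a trajectory law $\mathbb Q$ *distorted* if, at every history, its conditional expectation of each function of $(a_t,s_{t+1})$ is at most the conditional risk. The nominal law qualifies. For CVaR, the condition says that each one-step density is at most $1/\alpha$.

**Lemma 2.1 (Distorted laws).** *For coherent $\sigma$, $\rho_T(Z)=\max_{\mathbb Q}\mathbb E_{\mathbb Q}Z$, where $\mathbb Q$ ranges over distorted laws.*

*Proof.* A sublinear function on a finite-dimensional space is the maximum of its linear minorants. Monotonicity and translation equivariance make these minorants probability vectors. Apply this at each history, backward in time. □

A *certificate at level $g$* is a deterministic stationary policy $\pi^*$ together with $f^*\in[0,B]^S$ such that

$$c(s,\pi^*(s))+\sigma\big(f^*(s')\big)\le g+f^*(s)\quad\text{for all }s,\qquad s'\sim p(\cdot\mid s,\pi^*(s)). \tag{2.2}$$

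Taking $s$ to minimize $f^*$ shows that $g\ge0$. For $v,\lambda\in[0,1]$, put

$$\psi_{v,\lambda}=(1-\lambda)(v-r)+\lambda(c-\tau).$$

**Assumption 2.2.** The learner knows a number $B\ge1$ for which the following hold.

- **(F)** There is a certificate at level $\tau-\Delta$ for some $\Delta>0$.
- **(N)** For each $\psi=\psi_{v,\lambda}$, the equation $J(\psi)+h(s)=\min_a\{\psi(s,a)+p_{sa}h\}$ has a solution with $J(\psi)\in\mathbb R$ and $h\in[0,B]^S$.

Neither the certificate nor $\Delta$ is supplied. Condition (N) is a risk-neutral span bound. It holds in any communicating MDP of diameter at most $B$ [3].

Let $\mathcal O$ be the polytope of stationary state–action distributions of $p$, and put

$$v^*=\max\{\mu\cdot r:\ \mu\in\mathcal O,\ \mu\cdot c\le\tau\}.$$

Our criteria are

$$\mathrm{Debt}(T)=\rho_T\Big(\sum_{t\le T}c_t\Big)-\tau T,\qquad \mathrm{Reg}(T)=v^*T-\mathbb E\sum_{t\le T}r_t.$$

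**Lemma 2.3 (Scope and comparator).**

*(a) Let $g\le1$ and $n\le B$. If from every state some deterministic policy has $n$-step nested risk at most $ng$, then there is a certificate at level $g$.*

*(b) View an episodic model as a continuing MDP on stage–state pairs, with $\tau$ equal to the episode budget divided by $H$. If the episode constraint is feasible with margin $\Delta_{\rm ep}>0$, then Assumption 2.2 holds for CVaR with $B=H$ and $\Delta=\Delta_{\rm ep}/H$. The comparator value of [1] is at most $Hv^*$.*

*(c) Under Assumption 2.2, every history-dependent policy with $\mathrm{Debt}(T)\le0$ earns expected reward at most $v^*T+2B/\Delta$.*

The proof is in Appendix A.

**Remark 2.4 (Comparison of the risk criteria).** A fixed episodic policy repeated $K$ times has lifetime risk equal to $K$ times its episode risk. The two criteria therefore agree on nonadaptive play. For learners, neither implies the other. Lifetime risk penalizes misleading data and credits later compensation for realized losses. We do not bound the episode-wise debt of [1], and its exponential lower bound stands.

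## 3 An obstruction to posterior sampling

A bank funded by sampled-model slack does not protect against distorted data.

**Proposition 3.1 (Linear lifetime debt).** *For every $\alpha\in(0,1)$, there is a uniform prior on two strictly feasible models with $H=2$ such that Algorithm 1 of [1] has lifetime debt $\Omega(K)$ in one of them.*

*Proof.* Let $b>0$ be a small episode budget. At the first stage, a safe action earns zero and leads to a zero-cost state. A risky action earns one. It leads to a unit-cost state with probability $p_0=\alpha b$ in model 0 and $p_1=1-\alpha$ in model 1, and otherwise to the zero-cost state. The constrained optimum takes the risky action with probability one in model 0 and probability $\alpha b/(1-\alpha)$ in model 1.

Let model 1 be true. Replace $p_1$ by $q=2b$ and leave the learner's action probabilities unchanged. The resulting law is distorted, because $q\le p_1$ and $1-q\le(1-p_1)/\alpha$. Under it, each risky action changes the log posterior odds of model 0 by an amount with mean

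$$2b\log\frac{\alpha b}{1-\alpha}+(1-2b)\log\frac{1-\alpha b}{\alpha}.$$

This mean is positive for small $b$.

Every calibration deposit equals $b$, so only $o(K)$ episodes calibrate on any path. The risky action is thus taken infinitely often almost surely, and the posterior converges to model 0. The expected total cost under the distorted law is $(2b-o(1))K$. Lemma 2.1 completes the proof. □

## 4 Anytime calibration from realized costs

We define a planning routine, two calibrators and the bank, and then state the main theorem.

**Proposition 4.1 (Monotone planning).** *Let $\Psi(s,a,f)$ be nondecreasing in $f\in[0,B]^S$, and let $\varepsilon>0$. With $\mathrm{poly}(S,A,B/\varepsilon)$ evaluations, a routine either fails or returns a policy $\pi$ and $f\in[0,B]^S$ with*

$$\Psi(s,\pi(s),f)\le f(s)+\varepsilon\quad\text{for all }s.$$

*It does not fail if some $f^*\in[0,B]^S$ satisfies $\min_a\Psi(s,a,f^*)\le f^*(s)$ for all $s$.*

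*Proof.* We use the lifting iteration for energy games [4]. Start from $f=0$. While some $s$ has $\min_a\Psi(s,a,f)>f(s)+\varepsilon$, raise $f(s)$ by $\varepsilon$. Fail if a coordinate exceeds $B$. There are at most $SB/\varepsilon+1$ raises, and monotonicity preserves $f\le f^*$. □

A calibrator takes a maximum length $n$, a target $\theta\ge-1$ and an accuracy $\varepsilon\in(0,1]$. It keeps average cost near $\theta$ or below until it halts. Put

$$\iota=\log(3S^2An^3).$$

A *counter* with threshold $L$ starts at zero, adds each increment it receives, and is floored at zero. On reaching $L$, it *rings* and resets to zero.

**Cap search, for CVaR.** Under a distorted law, a deterministic learner moves from $(s,a)$ to $y$ with probability at most $p(y\mid s,a)/\alpha$. The routine searches for usable substitutes for these caps.

Set $N=\lceil2SB/\varepsilon\rceil$, $\delta=1/(4S^2)$ and $\eta=\varepsilon/B$. Each triple $j=(s,a,y)$ has a counter with threshold $\iota/\eta$. It also has a weight, initially one, on each level $1/N,2/N,\dots,1$. Its *cap* $u_j$ is always the least level such that the levels up to $u_j$ hold at least a $\delta$ fraction of its current weight. Define

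$$F^u_{sa}(f)=\min_{z\in[0,B]}\Big\{z+\sum_yu_{(s,a,y)}(f(y)-z)_+\Big\}. \tag{4.1}$$

1. Apply Proposition 4.1 to $\Psi=c(s,a)-\theta-\varepsilon+F^u_{sa}(f)$. If it fails, *promote*: for every $j$, double the weights of the levels strictly below $u_j$, and try again. Halt once the total number of promotions exceeds $3S^2\log N$.
2. Follow the returned plan $(\pi,f)$. At $(s,a)$, let $z$ attain (4.1) and put $w(y)=(f(y)-z)_+/B$. After observing $s'$, give each counter $j=(s,a,y)$ the increment
$$\xi^j=w(y)\big(\mathbf 1\{s'=y\}-(1+\eta)u_j\big).$$
All other increments are zero.
3. When counter $j$ rings, set to zero its weights on all levels up to and including $u_j$, and return to step 1. The other counters keep their values.

A ring indicates that a particular cap is too low. A planning failure indicates that some unidentified cap is too high. The weights combine these two kinds of evidence using only logarithmically many revisions in $1/\varepsilon$.

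**Value lifting, for any coherent risk measure.** Initialize $Q(s,a)=0$, write $V(s)=\min_aQ(s,a)$, and always take a minimizing action. Each pair has a counter with threshold $B^2\iota/\varepsilon$. After a transition $(s,a,s')$, that pair's counter receives

$$c(s,a)-\theta-2\varepsilon+V(s')-Q(s,a).$$

When it rings, raise $Q(s,a)$ by $\varepsilon$. Halt once some $V(s)$ exceeds $B$.

A *calibration call* runs fresh copies of one calibrator with

$$\varepsilon_k=2^{-k-2},\qquad\theta_k=\tau-4\varepsilon_k,\qquad k=0,1,\dots,$$

moving to the next copy whenever the current one halts.

To earn reward, we use a risk-neutral routine $\mathrm{Exploit}(n)$ defined in Appendix B. Its error allowance is $W(n)=C\,SAB\sqrt n\,\iota^2$, for a sufficiently large absolute constant $C\ge2$.

**Algorithm 1 (Realized-cost risk bank).** Maintain $b_t=\sum_{i\le t}(\tau-c_i)$. Epoch $m\ge0$ consists of times $2^m,\dots,2^{m+1}-1$. With $n=2^m$, perform the following phases until the epoch ends.

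1. Run a fresh calibration call while the bank is below $2W(n)$.
2. Run a fresh copy of $\mathrm{Exploit}(n)$ while the bank is at least $W(n)$.
3. Run a fresh calibration call for all remaining steps.

**Theorem 4.2 (Time-consistent learning).** *Let $\sigma$ be coherent and let Assumption 2.2 hold. If $\sigma=\mathrm{CVaR}_\alpha$ for any $\alpha\in(0,1]$, use cap search and put $\Gamma=S^4AB^2/\Delta$. Alternatively, for any coherent $\sigma$, use value lifting and put $\Gamma=SAB^3/\Delta^2$. Then, for every $T$, Algorithm 1 satisfies*

$$\mathrm{Debt}(T)\le\rho_T\Big(\max_{t\le T}\sum_{i\le t}(c_i-\tau)\Big)\le\widetilde O(\Gamma), \tag{4.2}$$

$$\mathrm{Reg}(T)\le\widetilde O\Big(\frac{SAB\sqrt T+\Gamma}{\Delta}\Big). \tag{4.3}$$

*Moreover, $\mathrm{Debt}(T)\le0$ for all $T\ge T_0$, where $T_0=\widetilde O(\Gamma^2/\Delta^2)$.*

*The algorithm is deterministic, uses none of $\sigma$, $\Delta$ and $T$, and performs $\mathrm{poly}(S,A,B,1/\Delta,T)$ arithmetic operations. The hidden logarithms involve only $S,A,B,1/\Delta$ and, in (4.3), $T$.*

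**The episodic case.** By Lemma 2.3(b), cap search gives lifetime debt $\widetilde O(S^4AH^7/\Delta_{\rm ep})$ in every model allowed by [1]. Its reward shortfall is

$$\widetilde O\big(SAH^{7/2}\sqrt K/\Delta_{\rm ep}+S^4AH^8/\Delta_{\rm ep}^2\big).$$

Here $S$ counts physical states. The NP-hard Markov planning problem of [1] never has to be solved.

## 5 Analysis

We use two facts about counters.

- If increments are at most $d$ and the counter has rung $R$ times, the sum of all increments is at most $(R+1)(L+d)$.
- At a ring, the increments sum to at least $L$ over some interval that ends at that step and starts after the previous ring.

**Lemma 5.1 (Calibration).** *Start either calibrator after any history and run it for at most $n$ steps.*

*(i) On every path, its first $\ell$ steps cost at most $(\theta+3\varepsilon)\ell+M(\varepsilon)$, where*

$$M(\varepsilon)=O\Big(\frac{S^4AB^2\iota\log N}{\varepsilon}\Big)\ \text{ for cap search},\qquad M(\varepsilon)=O\Big(\frac{SAB^3\iota}{\varepsilon^2}\Big)\ \text{ for value lifting}.$$

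*(ii) Suppose $\sigma$ is coherent, is a CVaR in the case of cap search, and has a certificate at some level $g\le\theta$. Then the calibrator cannot halt before a counter rings. Under every distorted law, its conditional probability of halting is at most $1/(3n^2)$.*

*Proof for cap search.* **(i)** A counter with cap one receives only nonpositive increments, so level one never loses its weight. A promotion multiplies a triple's total weight by at most $1+\delta$. A ring multiplies it by at most $1-\delta$. After $P$ promotions and $R_j$ rings at $j$, we therefore have $1\le Ne^{\delta P-\delta R_j}$. The halting rule gives

$$R_j\le7S^2\log N. \tag{5.1}$$

Since $F^u_{sa}(f)\le B$, we have $\sum_yu_{(s,a,y)}w(y)\le1$. Hence

$$f(s')\le z+Bw(s')\le F^u_{sa}(f)+\varepsilon+B\sum_j\xi^j.$$

The plan satisfies $c(s,a)+F^u_{sa}(f)\le\theta+2\varepsilon+f(s)$, so

$$c_t\le\theta+3\varepsilon+f(s_t)-f(s_{t+1})+B\sum_j\xi_t^j.$$

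There are at most $1+\sum_jR_j$ plans, and the $f$-terms of each telescope to at most $B$. Also $\sum_t\xi^j_t\le(R_j+1)(\iota/\eta+1)$. Summing over the $S^2A$ triples and using (5.1) proves (i).

**(ii)** For $j=(s,a,y)$, let $u_j^*$ be the least level that is at least $\min\{1,p(y\mid s,a)/\alpha\}$. Call a ring at $j$ *false* if $u_j\ge u_j^*$ when it occurs.

Whenever $u_j\ge u_j^*$, the distorted probability of $y$ is at most $u_j$. Since $e^x-1\le x+x^2$ on $[0,1]$, conditionally on the history,

$$\mathbb E_{\mathbb Q}\,e^{\eta\xi^j}\le\exp\big\{u_j(e^{\eta w(y)}-1)-\eta(1+\eta)w(y)u_j\big\}\le1.$$

Thus, from any starting time, the exponential of the partial sums of $\eta\xi^j\mathbf 1\{u_j\ge u_j^*\}$ is a nonnegative supermartingale.

Promotions never raise a cap, so $u_j$ is nonincreasing between rings of $j$. A false ring therefore forces one of these supermartingales to reach $e^\iota$. Ville's inequality and a union bound over triples and starting times bound the probability of a false ring by $nS^2Ae^{-\iota}=1/(3n^2)$.

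Suppose no ring is false. Then no level $u_j^*$ ever loses weight. Let $\mathcal J$ be the $S^2$ triples $(s,\pi^*(s),y)$. If $u_j\le u_j^*$ throughout $\mathcal J$, then

$$F^u_{s,\pi^*(s)}(f^*)\le\mathrm{CVaR}_\alpha(f^*(s'))+SB/N\le\mathrm{CVaR}_\alpha(f^*(s'))+\varepsilon.$$

By (2.2) and Proposition 4.1, planning would succeed. Every promotion therefore doubles the weight of $u_j^*$ for some $j\in\mathcal J$. Comparing the product of these weights with the product of the total weights gives

$$2^P\le\big(N(1+\delta)^P\big)^{S^2}\le N^{S^2}e^{P/4}.$$

Hence $P\le3S^2\log N$, and the routine does not halt. □

*Proof for value lifting.* **(i)** The quantity $c_t-\theta-2\varepsilon$ equals the counter increment plus $V_t(s_t)-V_t(s_{t+1})$. Each $V_t(s)$ is nondecreasing from zero and stays in $[0,B]$ before halting. The latter terms thus sum to at most $SB$. Each counter rings at most $B/\varepsilon+1$ times and has increments at most $B+2$. The first counter fact proves (i).

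**(ii)** As long as $Q(s,\pi^*(s))\le f^*(s)$ for all $s$, we have $V\le f^*$ and the routine does not halt. Consider the first raise that breaks this invariant, say at $(s,\pi^*(s))$. Since the previous ring of that counter, its $Q$-value has exceeded $f^*(s)-\varepsilon$. Each increment in that period was therefore at most

$$\zeta=c(s,\pi^*(s))-g+f^*(s')-f^*(s)-\varepsilon.$$

Under a distorted law, $\zeta$ has conditional mean at most $-\varepsilon$ and range at most $B$. Hoeffding's lemma gives $\mathbb E_{\mathbb Q}\,e^{\varepsilon\zeta/B^2}\le1$ conditionally. The ring requires these variables to sum to at least $B^2\iota/\varepsilon$ over an interval of visits. Ville's inequality and a union bound give probability at most $nSe^{-\iota}$. □

The reward routine needs a guarantee only under the nominal law.

**Lemma 5.2 (Risk-neutral exploitation).** *Under Assumption 2.2, $\mathrm{Exploit}(n)$ is deterministic and runs in polynomial time. From any state, with nominal probability at least $1-1/n$, all $\ell\le n$ satisfy*

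$$\sum_{t\le\ell}(v^*-r_t)\le W(n),\qquad\sum_{t\le\ell}(c_t-\tau)\le W(n).$$

The proof is in Appendix B.

*Proof of Theorem 4.2.* Put $\kappa=\Delta/8$, and let $k^*$ be the least $k$ with $4\varepsilon_k\le\Delta$. Then $\theta_{k^*}\ge\tau-\Delta$, and $\varepsilon_k\ge\kappa$ for $k\le k^*$. For epoch $m$, let

$$D_m=\sum_{k\le k^*}M(\varepsilon_k)\le(m+1)\,\widetilde O(\Gamma).$$

Let $X_m=2^{m+1}$ if copy $k^*$ halts in either call of epoch $m$, and $X_m=0$ otherwise. Under every distorted law, Lemma 5.1(ii) bounds the probability of the first case by $4^{-m}$. Thus

$$\mathbb E_{\mathbb Q}\sum_mX_m\le4. \tag{5.2}$$

The first $\ell$ steps of a call in epoch $m$ change the bank by at least

$$\kappa\ell-D_m-X_m. \tag{5.3}$$

If $X_m=0$, this follows from Lemma 5.1(i) and $\theta_k+3\varepsilon_k=\tau-\varepsilon_k$. Otherwise it follows from $\ell\le2^m$.

*Debt.* Fix $t$ in epoch $m$, and let $t_0\le t$ be the last exploitation step, with $t_0=0$ if there is none. The rule for phase 2 and $W(n)\ge\sqrt{2n}$ give $b_{t_0}\ge\sqrt{t_0}-1$. The later steps form initial segments of calibration calls, at most one per epoch. Since $\sqrt{t_0}+\kappa(t-t_0)\ge\kappa\sqrt t$, (5.3) yields the pathwise bound

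$$-b_t\le1+(m+1)D_m-\kappa\sqrt t+\sum_{i\le m}X_i. \tag{5.4}$$

The deterministic part of (5.4) is at most $(1+\log_2t)^2\,\widetilde O(\Gamma)-\kappa\sqrt t$. It is below $-4$ for all $t\ge T_0=\widetilde O(\Gamma^2/\Delta^2)$, and its supremum over $t$ is $\widetilde O(\Gamma)$. Equation (5.2) and Lemma 2.1 now prove both debt claims.

*Regret.* Work under the nominal law. Let $\ell_m$ be the length of phase 1 in epoch $m$. Before its last step, the bank is below $2W(2^m)$. Applying (5.4) at the end of the previous epoch and then (5.3) gives

$$\kappa(\ell_m-1)\le2W(2^m)+1+(m+1)D_m+\sum_{i\le m}X_i.$$

On the event of Lemma 5.2, the bank stays at least $W(2^m)$ throughout phase 2. Phase 3 then does not occur, and every prefix of phase 2 has shortfall at most $W(2^m)$. The complementary event contributes at most one in expectation. The epoch's regret is therefore at most $\mathbb E\ell_m+W(2^m)+1$. Summing over $m\le\log_2T$ proves (4.3).

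*Running time.* A copy with $k\ge k^*$ halts only after a ring, which takes $\Omega(1/\varepsilon_k)$ steps. Hence $1/\varepsilon_k=O(T+1/\Delta)$ on every path. The minimum in (4.1) is attained at zero or at a coordinate of $f$. Proposition 4.1, (5.1) and Lemma 5.2 give the operation count. □

## 6 Minimizing lifetime risk

Cap search also applies when risk is the objective and its optimal level is unknown. The episode-wise version of this problem has worst-case regret exponential in $H$ [7].

**Theorem 6.1 (Risk minimization).** *There is a deterministic polynomial-time learner, given $T$ and $B$, with the following property. For every $\alpha\in(0,1]$ and every $g\le1$ that admits a $\mathrm{CVaR}_\alpha$ certificate,*

$$\rho_T\Big(\sum_{t\le T}c_t\Big)\le gT+\widetilde O(S^2B\sqrt{AT}).$$

*In an episodic model, its lifetime risk is within $\widetilde O(S^2H^{7/2}\sqrt{AK})$ of the minimum attainable with $p$ known.*

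*Proof.* Use cap search with $n=T$. Choose a positive integer $\Lambda=\widetilde O(S^4AB^2)$ such that $M(\varepsilon)\le\Lambda/\varepsilon$ whenever $\varepsilon\ge1/(2\sqrt T)$. We may assume $\Lambda\le T$, since otherwise the claim is trivial.

Maintain an estimate $\underline g$ and a scale $k$, both initially zero. A *trial* runs a fresh calibrator with $\varepsilon=2^{-k}$ and $\theta=\underline g+\varepsilon$ for up to $\Lambda4^k$ steps. If it completes these steps without halting, increase $k$ by one. If it halts, set $\underline g=\theta$ and replace $k$ by $\max\{k-1,0\}$. Every scale reached satisfies $2^k\le2\sqrt{T/\Lambda}$.

Each trial with $\theta\ge g$ takes at least one step. Under every distorted law, Lemma 5.1(ii) thus shows that none of them halts, except with probability $1/T$. The exception costs at most one in expectation. Outside it, the gap $d=g-\underline g$ is nonnegative and nonincreasing, and no trial halts at scale zero.

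By Lemma 5.1(i), a trial of length $\ell$ at scale $k$ exceeds cost $g\ell$ by at most $5\Lambda2^k-d\ell$. Pair each halt at scale $k$ with the latest earlier completion at scale $k-1$. These pairs are disjoint. If $d$ is the gap at the start of the halting trial, the pair's excess is at most

$$\tfrac{15}2\Lambda2^k-d\Lambda4^{k-1}.$$

This is positive only if $d<30\cdot2^{-k}$. Each halt at scale $k$ lowers $d$ by $2^{-k}$, so at most 30 pairs per scale have positive excess. The unpaired trials consist of at most one completion per scale and the final trial. The total excess is $O(\sum_k\Lambda2^k)=O(\sqrt{\Lambda T})$. Lemma 2.1 proves the first claim.

For the second, let $Hg$ be the minimum episode risk. Appendix A gives a certificate at level $g$ with $B=H$. Since CVaR is concave in the law, backward induction shows that every policy has lifetime risk at least $KHg$. □

## 7 Information-theoretic lower bounds

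All constructions in this section are *bandit models*. Each action draws the next state from a fixed law, cost depends only on the state, and reward depends only on the action. Condition (N) holds with $B=1$ and $h=\lambda c$. If some action's next-state cost has risk at most $\tau-\Delta$, then (F) holds with $f^*=c$.

**Theorem 7.1 (Coherence characterizes learnability).** *For a convex risk measure $\sigma$, the following are equivalent.*

1. *$\sigma$ is coherent.*
2. *For every choice of the known data, some deterministic learner has debt bounded above uniformly in $T$ in each model satisfying Assumption 2.2.*
3. *The same holds with an $o(T)$ upper bound on debt.*

*If $\sigma$ is concave in the law, as entropic risk and all optimized certainty equivalents are, the equivalence also holds for randomized learners.*

*Proof.* Theorem 4.2 gives $1\Rightarrow2$, and $2\Rightarrow3$ is immediate.

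Suppose $\sigma$ is not coherent. Convexity makes $\sigma(\lambda Y)/\lambda$ nondecreasing in $\lambda>0$. There are therefore a finite space $(\Omega,P)$ with full support, a variable $Y$ and $\lambda>1$ such that $\sigma(\lambda Y)>\lambda\sigma(Y)$. A subgradient at $\lambda Y$ gives a probability vector $Q$ and $\gamma\ge0$ with

$$\sigma_P(Z)\ge\mathbb E_QZ-\gamma\quad\text{for all }Z, \tag{7.1}$$

with equality at $\lambda Y$. In particular, $\mathbb E_QY>\sigma_P(Y)$.

Choose $a\in(0,1]$ and $b$ so that $X=aY+b$ lies in $[0,1]$. Convexity gives $\sigma_P(X)\le a\sigma_P(Y)+b<\mathbb E_QX$. Fix $\tau$ with $\sigma_P(X)<\tau<\mathbb E_QX$.

Take state space $\Omega$, cost $X$ and $A$ actions. In model $i$, action $i$ draws from $P$ and every other action draws from $Q$. Each model is strictly feasible.

Let $\mathbb Q$ be the learner's trajectory law when all actions draw from $Q$, and let $N_i$ count uses of action $i$. Apply (7.1) at action $i$ and $\sigma\ge\mathbb E$ at the other actions. Backward induction in model $i$ gives

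$$\rho_T(Z)\ge\mathbb E_{\mathbb Q}[Z-\gamma N_i].$$

For a randomized learner, concavity in the law permits the same induction after conditioning on the action. Some $i$ has $\mathbb E_{\mathbb Q}N_i\le T/A$, and in that model

$$\mathrm{Debt}(T)\ge(T-1)(\mathbb E_QX-\tau)-1-\gamma T/A.$$

For large fixed $A$, this grows linearly. There are finitely many models, so one has linear debt along a subsequence. □

The next result shows that the leading dependence on $\Delta$ and $T$ is sharp for CVaR.

**Theorem 7.2 (Debt and regret rates).** *Let $\sigma=\mathrm{CVaR}_\alpha$, $\tau=1/2$ and $0<\Delta\le1/12$.*

*(a) For every $\alpha\in(0,1]$, there are two bandit models with margin $\Delta$ such that every learner has $\mathrm{Debt}(n+1)\ge\Delta n/2$ in one of them, where $n=\lfloor1/(700\Delta^2)\rfloor$.*

*(b) For every $\alpha<1$, there is a known bandit model with margin $\Delta$ in which $\mathrm{Debt}(T)\le o(\sqrt T)$ implies*

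$$\liminf_{T\to\infty}\frac{\mathrm{Reg}(T)}{\sqrt T}\ge\frac{1-\alpha}{34\Delta}.$$

The proof is in Appendix C. Taking $\Delta$ of order $T^{-1/2}$ in (a) also shows that the rate in Theorem 6.1 is optimal in $T$ up to logarithms.

## 8 Limitations and conclusion

The results assume a finite MDP, known rewards and costs, and a known span bound. Without resets, the smallest valid $B$ may depend on the risk measure; in episodic models, $B=H$ suffices. We have not optimized the powers of $S$, $A$ and $B$. For general coherent measures, we do not know whether an efficient learner can improve the debt from $1/\Delta^2$ to $1/\Delta$.

Lifetime risk does not enforce caution in each episode. Our learner approaches the risk-neutral constrained optimum by holding a reserve and responding to realized losses. When every episode must be feasible separately, the lower bound of [1] remains relevant. When the budget applies to the learner's whole run, a strictly feasible coherent constraint can be met in polynomial time, with a vanishing loss of average reward and no rare-event exponent.

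## A Certificates and the comparator

*Proof of Lemma 2.3.* **(a)** Let $\mathcal Tf(s)=\min_a\{c(s,a)+\sigma(f(s'))\}$. Backward induction and the hypothesis give $\mathcal T^n0\le ng$. Put

$$f=\min_{0\le k<n}(\mathcal T^k0-kg)\in[-n,0]^S.$$

Monotonicity and translation equivariance give

$$\mathcal Tf-g\le\min_{1\le k\le n}(\mathcal T^k0-kg)\le f.$$

Shift $f$ by $n$ and take minimizing actions.

**(b)** Let $U_i(s)$ be the minimum episode risk from stage $i$. It satisfies the deterministic Bellman recursion because CVaR is concave in the law. With $g=U_1(s_1)/H$, the function $U_i(s)-(H-i+1)g$ satisfies (2.2) with equality, including at resets. Its values lie in $[-Hg,H(1-g)]$, so a shift places them in $[0,H]$.

Each $\psi_{v,\lambda}$ has range at most one, so the same construction with expectation proves (N). A feasible episodic policy has expected cost within the budget. Its occupancy divided by $H$ is therefore feasible in the definition of $v^*$.

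**(c)** Integrating (2.2) against a stationary distribution of $\pi^*$ and using $\sigma\ge\mathbb E$ gives $\mu_0\in\mathcal O$ with $\mu_0\cdot c\le\tau-\Delta$. Linear-programming duality gives $\nu\ge0$ with

$$\mu\cdot r+\nu(\tau-\mu\cdot c)\le v^*\quad\text{for all }\mu\in\mathcal O.$$

Substituting $\mu_0$ shows that $\nu\le1/\Delta$.

Condition (N) implies $J(\psi)=\min_{\mu\in\mathcal O}\mu\cdot\psi$, with the minimum attained by a stationary distribution of a greedy policy. For $\lambda=\nu/(1+\nu)$, we thus have $J(\psi_{v^*,\lambda})\ge0$. Telescoping (N) gives $\mathbb E\sum_{t\le T}\psi_{v^*,\lambda}(s_t,a_t)\ge-B$ for every policy.

Nonpositive debt implies $\mathbb E\sum_t(c_t-\tau)\le0$. Hence $\mathbb E\sum_tr_t\le v^*T+(1+\nu)B\le v^*T+2B/\Delta$. □

## B Risk-neutral exploitation

Average-reward constrained learning is studied in [6]. We give a construction with the prefix guarantees needed above. It uses count doubling [11] and hyperbolic mirror ascent [10].

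*Proof of Lemma 5.2.* Put $k=\lceil\sqrt n\rceil$ and $\varepsilon=1/k$.

**Stages.** At the start of a stage, freeze the visit counts $n_{sa}$ and the empirical kernel $\widehat p$, using arbitrary distributions for unvisited rows. Set

$$\beta(s,a)=B\sqrt{2(S+\iota)/\max\{1,n_{sa}\}}.$$

End the stage when some pair has received $\max\{1,n_{sa}\}$ new visits. There are $O(SA\iota)$ stages. The $j$th visit to a pair has $\max\{1,n_{sa}\}\ge j/2$, so Cauchy–Schwarz gives

$$\sum_t\beta(s_t,a_t)=O(BS\sqrt{An\iota}).$$

An empirical row based on $j$ samples satisfies $\mathbb P(\|\widehat p-p\|_1\ge x)\le2^Se^{-jx^2/2}$ [21]. With probability at least $1-1/(2n)$, we therefore have

$$|(\widehat p_{sa}-p_{sa})f|\le\beta(s,a)$$

for all stages, pairs and $f\in[0,B]^S$. Work on this event.

**Plans.** For all $v,\lambda\in\{0,\varepsilon,\dots,1\}$, apply Proposition 4.1 to $\Psi=\psi_{v,\lambda}-\beta+\widehat pf$. By (N), failure implies $J(\psi_{v,\lambda})>0$. This in turn implies $v>v^*$.

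Let $v$ be the least grid value with a failure, and let $\lambda^\circ$ be a failing multiplier. If nothing fails, take $(v,\lambda^\circ)=(1,0)$. In both cases $v\ge v^*$, $J(\psi_{v,\lambda^\circ})\ge0$, and every plan at $v-\varepsilon$ succeeds. Off the confidence event, replace any missing plan by an arbitrary one.

Write $\psi_\lambda=\psi_{v,\lambda}$. For real $\lambda\in[0,1]$, let $(\pi_\lambda,f_\lambda)$ be the plan at $v-\varepsilon$ and the nearest grid multiplier. Rounding changes $\psi$ by at most $2\varepsilon$. With $h$ the solution of (N) for $\psi_{\lambda^\circ}$, we obtain

$$\psi_\lambda(s,a)+p_{sa}f_\lambda-f_\lambda(s)\le2\beta(s,a)+3\varepsilon\quad\text{for }a=\pi_\lambda(s), \tag{B.1}$$

$$\psi_{\lambda^\circ}(s,a)+p_{sa}h-h(s)\ge0\quad\text{for all }a. \tag{B.2}$$

The function $h$ is used only in the analysis.

**Multipliers.** Put $d_t=(c_t-\tau)-(v-r_t)\in[-2,2]$ and

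$$I=\{y:\lambda^\circ+\varepsilon\sinh y\in[0,1]\}.$$

Start each stage at $y=0$, and set

$$\lambda_t=\lambda^\circ+\varepsilon\sinh y_t,\qquad y_{t+1}=\mathrm{proj}_I(y_t+\varepsilon d_t/4).$$

For $\lambda'\in\{0,1\}$, consider $\Phi(y)=\varepsilon\cosh y-(\lambda'-\lambda^\circ)y$. It is convex and has its minimizer in $I$, so projection does not increase it. Also $\Phi'(y_t)=\lambda_t-\lambda'$, $|\Phi|=O(\iota)$ on $I$, and $\Phi''=O(1)$ within distance $1/2$ of $I$. Taylor's formula gives, over any stage prefix of length $\ell$,

$$\sum_t(\psi_{\lambda'}-\psi_{\lambda_t})(s_t,a_t)=\sum_t(\lambda'-\lambda_t)d_t\le O(k\iota+\varepsilon\ell). \tag{B.3}$$

**Actions.** Divide each stage into blocks of $k$ steps, the last possibly shorter. Within a block, $y$ moves by at most $1/2$. If the block starts at $y$, put $\bar y=0$ when $|y|\le1$, and $\bar y=y-\frac12\operatorname{sgn}y$ otherwise. Play $\pi_{\bar\lambda}$ throughout the block, where $\bar\lambda=\lambda^\circ+\varepsilon\sinh\bar y$.

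If $\bar y\ne0$, let $\omega_t=\sinh y_t/\sinh\bar y$. Then $\omega_t\in[1,5]$, it changes by at most $3\varepsilon$ per step, and

$$\psi_{\lambda_t}=\omega_t\psi_{\bar\lambda}-(\omega_t-1)\psi_{\lambda^\circ}.$$

Put $F_t=\omega_tf_{\bar\lambda}-(\omega_t-1)h$. Equations (B.1) and (B.2) imply

$$\psi_{\lambda_t}(s_t,a_t)\le F_t(s_t)-p_{s_ta_t}F_t+10\beta(s_t,a_t)+15\varepsilon. \tag{B.4}$$

If $\bar y=0$, then $|\lambda_t-\lambda^\circ|\le3\varepsilon$, and (B.4) holds with $F_t=f_{\lambda^\circ}$.

**Summation.** We have $\|F_t\|_\infty\le5B$, and $F_t$ changes by $O(B\varepsilon)$ per step within a block. The terms $F_t(s_t)-F_t(s_{t+1})$ thus sum to $O(B)$ over any block prefix. There are $O(k+SA\iota)$ blocks.

The terms $F_t(s_{t+1})-p_{s_ta_t}F_t$ are martingale differences. By the maximal Azuma inequality, all their partial sums are $O(B\sqrt{n\iota})$, except with probability $1/(2n)$.

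Adding (B.3) and (B.4) bounds every prefix sum of $\psi_0=v-r$ and of $\psi_1=c-\tau$ by $O(SAB\sqrt n\,\iota^2)$. Since $v\ge v^*$ in every stage, both inequalities follow. Each stage makes $(k+1)^2$ planning calls, so the running time is polynomial. □

## C Proof of the rate lower bounds

*Proof of Theorem 7.2.* Start at a state of cost $1/2$, and let $X_t$ be the cost of $s_{t+1}$. Then $\mathrm{Debt}(n+1)$ is the nested risk of $Z=\sum_{t\le n}(X_t-\frac12)$.

**(a)** Give two actions Bernoulli costs with means $\alpha(\frac12-\Delta)$ and $\alpha(\frac12+3\Delta)$. The two models exchange the actions. Both have margin $\Delta$. In each model, raising the means to $\frac12-\Delta$ and $\frac12+3\Delta$ defines a distorted law.

Over $n$ steps, these two distorted laws have relative entropy at most $86\Delta^2n$. Pinsker's inequality bounds their total variation by $1/4$. Averaged over the two laws, each step therefore takes the worse action with probability at least $3/8$. Its expected contribution to $Z$ is at least $-\Delta+4\Delta\cdot\frac38=\Delta/2$. Apply Lemma 2.1.

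**(b)** A risky action has reward one and a fair Bernoulli cost. A safe action has reward zero and cost $\frac12-\Delta$. Then $v^*=1$. If $N$ counts safe actions in the first $n$ steps, we have $\mathrm{Reg}(n+1)\ge\mathbb EN$.

Put $\chi=(1-\alpha)/2$. For any $Y$, let $U=\operatorname{sgn}(Y-\mathbb EY)$. The density $1+\chi(U-\mathbb EU)$ lies in $[0,1/\alpha]$, so $\sigma(Y)-\mathbb EY\ge\chi\,\mathbb E|Y-\mathbb EY|$. Consequently,

$$\mathbb E|Y-\sigma(Y)|\le(1+1/\chi)(\sigma(Y)-\mathbb EY).$$

Apply this conditionally in (2.1) and sum over steps. With $\rho=\mathrm{Debt}(n+1)$, this gives

$$\mathbb E|Z-\rho|\le(1+1/\chi)(\rho-\mathbb EZ).$$

Write $Z=M-\Delta N$, where $M$ is the centered sum of the risky outcomes. Since $\mathbb EZ=-\Delta\,\mathbb EN$ and

$$M=(Z-\rho)+(\rho-\mathbb EZ)+\Delta(N-\mathbb EN),$$

we obtain

$$\mathbb E|M|\le(2+1/\chi)\rho+(4+1/\chi)\Delta\,\mathbb EN. \tag{C.1}$$

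Draw an independent variable $\pm\frac12$ at every step, and use it only when the action is risky. By Khintchine's inequality, the full sum has mean absolute value at least $\frac12\sqrt{n/2}$. The unused part has second moment $\mathbb EN/4$. Thus either $\mathbb EN>n/8$ or $\mathbb E|M|\ge\sqrt{n/32}$. The first case gives linear regret. In the second, (C.1), $\rho\le o(\sqrt n)$ and $4+1/\chi\le6/(1-\alpha)$ give the claimed bound. □
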